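# The Number of Output Reachable Sets Needed to Identify a Single-Input Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long the reachable sets of an unknown linear system must be observed when only part of its state is visible. We consider discrete-time systems with $n\ge2$ states, zero initial state, $p$ linearly independent outputs, and one input confined to an interval symmetric around zero. Our main contribution is a pair of such systems whose output reachable sets first differ at time $n(n-p+2)$. This is the latest possible time when $p=1$, so the worst-case number of sets needed for a scalar output is exactly $n(n+1)$. For every $p$, it is also the latest possible time among invertible companion-form systems observed through their first $p$ states. For arbitrary systems it is optimal within a factor of ten. We also show that the conjecture of Shafa, Dong and Ornik on uniqueness up to signs holds if and only if $n$ is a power of two, and we give a stronger spectral assumption under which uniqueness holds in every dimension.

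## I. Introduction

This paper examines how far identification from reachable sets extends to partially observed systems. Shafa, Dong and Ornik [1] showed that the first $n+1$ reachable sets determine a controllable single-input system whose input interval is not symmetric around zero. For symmetric intervals, they proved uniqueness up to sign in the plane under generic assumptions and conjectured it in all dimensions. Their results use reachable sets of the full state. However, the applications that motivate them often supply only projections. A swarm reveals positions but not velocities, and a data sheet lists output voltages but not internal ones.

With an asymmetric interval, hidden states are inexpensive. The sets then reveal the impulse response, and $2n$ of its terms determine the rest by classical realization theory [2]. We show that with a symmetric interval, each hidden state costs on the order of $n$ further sets in the worst case. With one output, exactly $n(n+1)$ sets are needed. The system that forces this delay satisfies all the spectral and controllability assumptions of [1], and it is identifiable once enough sets have been seen.

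The closest other work concerns phase retrieval in dynamical sampling [3], since scalar output reachable sets carry the same information as the absolute values of the impulse response. Rajaei [4] gives sharp linear sample bounds when the system matrix is known and has a real spectrum with distinct nonzero absolute values. Beinert and Hasannasab [5] recover an unknown complex spectrum, up to natural ambiguities, from $2n^2$ magnitudes under non-collision assumptions. They treat the squared samples as an exponential sum, and our upper bound $n(n+1)$ is the real version of that standard argument. Our contributions are the matching lower bound and the dependence on $p$. Two further ideas are borrowed. Trinomials were used by Bavencoffe and Bézivin [6] to build recurrences with quadratically many zeros. The induction in Lemma 2 is modeled on Mader's bound [7] for the number of edges in a graph with no highly connected subgraph.

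Section II poses the problems and states the main result. Section III treats uniqueness from the entire sequence of sets and settles the conjecture of [1]. Section IV constructs the lower bound, Section V proves the upper bounds, and Section VI gives examples.

### A. Notation

We write $e_i$ for the canonical basis vectors and $\oplus$ for the Minkowski sum. Intervals of indices consist of integers. For a subspace $E\subseteq\mathbb R^D$, let $\mathrm{Sym}(E)$ be the space of symmetric matrices with range in $E$. It is spanned by the matrices $zz^T$ with $z\in E$ and has dimension $\binom{\dim E+1}{2}$.

Let $\chi(t)=t^n+\sum_{j<n}a_jt^j$. A sequence $v$ *solves* $\chi$ if $v_{k+n}+\sum_{j<n}a_jv_{k+j}=0$ for all $k$. The *companion matrix* of $\chi$ has ones on the superdiagonal, last row $(-a_0,\dots,-a_{n-1})$, and zeros elsewhere.

## II. Problem Statement

We consider the system
$$x[i+1]=Ax[i]+bu[i],\qquad y[i]=Cx[i],\qquad x[0]=0, \tag{1}$$
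where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $C\in\mathbb R^{p\times n}$ has rank $p$. The input lies in a known interval $\mathcal U=[-c,c]$ with $c>0$. Throughout, $r=n-p$ is the number of hidden states and $h_k=CA^kb$. Primed symbols refer to a second system with the same $n$, $p$ and $\mathcal U$.

**Definition 1.** The *output reachable set* $\mathcal Y(i)$ is the set of all values of $y[i]$ produced by inputs in $\mathcal U$.

The following observation is the output version of [1, Theorem 1].

**Lemma 1.** *We have $\mathcal Y(i)=\mathcal Y'(i)$ for $1\le i\le N$ if and only if $h'_k=\pm h_k$ for $0\le k<N$, where the sign may depend on $k$.*

*Proof.* We have $\mathcal Y(0)=\{0\}$ and $\mathcal Y(k+1)=\mathcal Y(k)\oplus h_k\mathcal U$. Compact convex sets can be cancelled from Minkowski sums because support functions add. Finally, $h_k\mathcal U=h'_k\mathcal U$ exactly when $h'_k=\pm h_k$. ∎

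The four systems $(\pm A,\pm b,C)$, and all systems similar to them, therefore have the same output reachable sets.

**Problem 1.** Determine when these are the only systems that generate $\{\mathcal Y(i)\}_{i\ge1}$.

**Problem 2.** Find the least integer $N=N(n,p)$ such that any two systems (1) with the same first $N$ output reachable sets have the same output reachable sets at all times.

We say that (1) is in *companion form* if $A$ is the companion matrix of some $\chi$ and $C=[I_p\ \ 0]$, with $b$ arbitrary. In that case $h_k=(v_k,\dots,v_{k+p-1})^T$, where $v$ solves $\chi$ with initial values $b$.

**Theorem 1.** *For $n\ge2$ and $1\le p\le n$,*
$$n(r+2)\ \le\ N(n,p)\ \le\ \min\{n(n+1),\ n(10r+7)\}.$$
*In particular, $N(n,1)=n(n+1)$. If Problem 2 is restricted to companion-form systems with invertible state matrices, its answer is exactly $n(r+2)$ for every $p$.*

Theorem 1 follows from Theorems 4, 5 and 6. We first address Problem 1, which shows when these bounds are bounds on identification.

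## III. Uniqueness of the System Model

Conjecture 1 of [1] concerns $C=C'=I$. It asserts uniqueness up to sign when $A$ is invertible, $A^2$ has distinct eigenvalues, and $b^T\eta\neq0$ for every left eigenvector $\eta$ of $A$. The last condition is controllability. The definition in [1] lists only $(A,b)$ and $(-A,-b)$, although $(A,-b)$ always generates the same sets. We therefore allow all four sign choices, as the planar proof in [1] does.

**Theorem 2.** *Let $C=C'=I$, let $(A,b)$ be controllable, and let $A$ be invertible. Let $d$ be the greatest common divisor of the exponents occurring in the characteristic polynomial $\chi$ of $A$. Then exactly $2^{d+1}$ pairs $(A',b')$ generate the same sequence of reachable sets as $(A,b)$.*

*Proof.* Put $x_k=A^kb$. Any $n$ consecutive vectors $x_k$ form a basis. By Lemma 1, we must count the pairs with $A'^kb'=\epsilon_kx_k$ for some signs $\epsilon_k$. With $S=A^{-1}A'$ and $\delta_k=\epsilon_k\epsilon_{k+1}$, this condition reads
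$$b'=\epsilon_0b,\qquad Sx_k=\delta_kx_k\quad(k\ge0).$$
The pairs thus correspond bijectively to a sign $\epsilon_0$ together with a sign sequence $\delta$ for which such an $S$ exists.

Suppose $S$ exists, and apply it to $x_{k+n}=-\sum_{j<n}a_jx_{k+j}$. Comparing coefficients gives $\delta_{k+j}=\delta_{k+n}$ whenever $a_j\ne0$. Since $a_0\ne0$, every positive exponent in $\chi$ is a period of $\delta$, and hence so is $d$.

Conversely, if $\delta$ has period $d$, then $\delta_kx_k$ solves $\chi$. The map $S$ defined on $x_0,\dots,x_{n-1}$ then satisfies $Sx_k=\delta_kx_k$ for all $k$. There are $2^d$ such sequences. ∎

**Corollary 1.** *Conjecture 1 of [1], with all four sign choices allowed, holds in dimension $n$ if and only if $n$ is a power of two.*

*Proof.* The number $d$ divides $n$. If $d$ is even, the eigenvalues of $A$ come in pairs $\pm\lambda$, which the conjecture excludes. Hence $d=1$ when $n$ is a power of two, and there are exactly four pairs.

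Otherwise, let $m>1$ be an odd divisor of $n$. Take $b=e_n$, and let $A$ be the companion matrix of $\prod_{l=1}^{n/m}(t^m-l)$. Its eigenvalues are distinct and nonzero, and no two are opposite because their $m$-th powers are positive. The assumptions of the conjecture hold, but Theorem 2 gives at least $2^{m+1}\ge16$ pairs. ∎

Excluding all roots of unity restores uniqueness, even with hidden states.

**Definition 2.** System (1) is *nondegenerate* if it is controllable and observable, $A$ has $n$ distinct nonzero eigenvalues, and no ratio of two different eigenvalues is a root of unity.

**Theorem 3.** *Let (1) be nondegenerate. Every $n$-state system with the same sequence of output reachable sets is similar to one of $(\pm A,\pm b,C)$.*

*Proof.* The Skolem–Mahler–Lech theorem [8] states that the zero set of a complex linear recurrence sequence is eventually periodic. Applied to the entries of $h'_k-h_k$, it gives a periodic sign sequence $\epsilon$ with $h'_k=\epsilon_kh_k$ for all large $k$.

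Write $\epsilon_k=\sum_{\omega\in\Omega}\gamma_\omega\omega^k$, where $\Omega$ is a finite set of roots of unity and all $\gamma_\omega\ne0$. By controllability and observability, $h_k=\sum_{i=1}^n\lambda_i^kc_i$ with nonzero vectors $c_i$. For large $k$, then,
$$h'_k=\sum_{i,\omega}\gamma_\omega(\omega\lambda_i)^kc_i .$$
The $n|\Omega|$ numbers $\omega\lambda_i$ are distinct and nonzero, so each is an eigenvalue of $A'$. Hence $|\Omega|=1$, and $\epsilon_k=\gamma\omega^k$ with $\gamma,\omega\in\{\pm1\}$.

Both $h'_k$ and $\gamma\omega^kh_k$ now solve the characteristic polynomial of $\omega A$. Its constant term is nonzero, so the two sequences agree for all $k\ge0$. Minimal realizations of the same impulse response are similar [2]. ∎

Thus the first $N(n,p)$ sets identify every nondegenerate system, up to signs and similarity.

## IV. A Lower Bound on the Number of Sets

We construct two impulse responses made of bursts separated by runs of zeros. Corresponding bursts agree up to sign. The runs of zeros shorten by one at each burst, and the systems cannot be told apart until a window of $p$ samples meets two bursts.

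**Theorem 4.** *Let $n\ge2$. Let $A$ and $A'$ be the companion matrices of $t^n-t-1$ and $t^n+t+1$, and let*
$$b=b'=(1,-1,1,\dots)^T,\qquad C=C'=[I_p\ \ 0].$$
*Then the output reachable sets of the two systems first differ at time $n(r+2)$. Both pairs $(A,b)$ and $(A',b)$ satisfy the assumptions of Conjecture 1 of [1], and $(A,b,C)$ is nondegenerate.*

*Proof.* Define two-sided sequences by
$$v_{k+n}=v_{k+1}+v_k,\qquad v'_{k+n}=-v'_{k+1}-v'_k,$$
with $v_0=v'_0=1$ and $v_k=v'_k=0$ for $-n<k<0$. Running the recurrences backward gives
$$v_{-n-l}=(-1)^l=-v'_{-n-l}\qquad(0\le l<n). \tag{2}$$
Hence both sequences equal $\pm b$ on $I_{-1}=[1-2n,-n]$. Up to sign, $h_i$ and $h'_i$ are therefore the restrictions of $v$ and $v'$ to the window $W_k=[k,k+p-1]$, where $k=i+1-2n$.

In the forward direction, expanding $1/(1\mp(z^{n-1}+z^n))$ gives
$$\sum_{k\ge0}v_kz^k=\sum_{j\ge0}z^{j(n-1)}(1+z)^j,\qquad \sum_{k\ge0}v'_kz^k=\sum_{j\ge0}(-1)^jz^{j(n-1)}(1+z)^j. \tag{3}$$
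The $j$-th summand is supported on $I_j=[j(n-1),jn]$. For every $j\ge-1$,
$$\min I_{j+1}-\max I_j=n-1-j. \tag{4}$$

Let $1-2n\le k<rn$. Since $\min I_{r+1}=rn+p-1$, the window $W_k$ misses every $I_j$ with $j>r$. By (4), the intervals $I_{-1},\dots,I_r$ are at mutual distance at least $p$, so $W_k$ meets at most one of them. By (2) and (3), $v'=\pm v$ on $W_k$ with a single sign. Hence $h'_i=\pm h_i$ for $0\le i<n(r+2)-1$.

The next window $W_{rn}$ starts at $\max I_r$, ends at $\min I_{r+1}$, and meets no other $I_j$. The restrictions of $v$ and $v'$ to it are
$$e_1+e_p\qquad\text{and}\qquad(-1)^r(e_1-e_p).$$
These are not equal up to sign; for $p=1$ they are $2$ and $0$. Lemma 1 gives the first claim.

Both systems are observable from their first coordinate. Both are controllable, because $A^nb$ and $A'^nb$ equal $\pm e_n$, which is a cyclic vector of every companion matrix.

Consider the roots of either equation $\lambda^n=\pm(\lambda+1)$. They are nonzero. A multiple root would satisfy both $n|\lambda|^{n-1}=1$ and $\lambda=-n/(n-1)$, which is impossible. Since $|\lambda+1|=|\lambda|^n$, two roots of equal modulus are equal or conjugate. Opposite roots would therefore be purely imaginary. Then $\lambda^n$ would be real or purely imaginary, whereas $\lambda+1$ would be neither. Thus $A^2$ and $A'^2$ each have distinct nonzero eigenvalues.

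Finally, suppose that $\lambda\ne\mu$ are roots of $t^n-t-1$ and that $\lambda/\mu$ is a root of unity. Selmer [9] proved that $t^n-t-1$ is irreducible over $\mathbb Q$. Some automorphism $\tau$ of its splitting field therefore sends $\lambda$ to its real root in $(1,2)$. Since $|\tau\mu|=|\tau\lambda|$, the previous paragraph gives $\tau\mu=\tau\lambda$, a contradiction. ∎

Replacing $A,A'$ by $A/2,A'/2$ makes both systems asymptotically stable without changing the time at which their sets first differ.

## V. Upper Bounds on the Number of Sets

### A. Systems in Companion Form

We first show that Theorem 4 cannot be improved by even one step within its own class.

**Theorem 5.** *Let two systems be in companion form, with $A$ invertible. If their first $n(r+2)$ output reachable sets agree, then all of them agree.*

*Proof.* Put $N=n(r+2)$. Let $\mathcal V,\mathcal V'$ be the spaces of sequences indexed by $k\ge0$ that solve $\chi,\chi'$, and let $g=\deg\gcd(\chi,\chi')$. Then $\dim(\mathcal V\cap\mathcal V')=g$, and $\mathcal V+\mathcal V'$ is the solution space of the least common multiple, which has degree $2n-g$.

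Let $q_{ij}$ be the function $w\mapsto w_iw_j$ on $\mathcal V\cup\mathcal V'$, and set
$$\mathcal P_L=\mathrm{span}\{q_{ij}:0\le i,j\le L,\ |i-j|<p\},\qquad \Delta_L=\dim\mathcal P_L-\dim\mathcal P_{L-1}.$$
An element of $\mathcal P_L$ is a pair of quadratic forms that agree on $\mathcal V\cap\mathcal V'$. Hence
$$\dim\mathcal P_L\le n(n+1)-\tbinom{g+1}2. \tag{5}$$

Let $v\in\mathcal V$ and $v'\in\mathcal V'$ have initial values $b$ and $b'$. The condition $h'_k=\pm h_k$ is equivalent to $h'_kh_k'^T=h_kh_k^T$. Our hypothesis thus says that every function in $\mathcal P_{N+p-2}$ takes the same value at $v$ and $v'$.

If $\Delta_L=0$ for some $L\ge n$, composing with the shift gives $\Delta_{L+1}=0$, so the spaces stop growing. If this happens with $L\le N+p-1$, the theorem follows. Suppose, then, that $\Delta_L\ge1$ for $n\le L\le N+p-1$. We claim that also
$$\Delta_{n-1+m}\ge p-m\qquad(1\le m\le n-g). \tag{6}$$

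To prove (6), put $L=n-1+m$. Let $K,K'\subseteq\mathbb R^{L+1}$ be the truncations of $\mathcal V,\mathcal V'$ to $[0,L]$. As $L+1\le2n-g$, we have $K+K'=\mathbb R^{L+1}$, and so $\dim(K\cap K')=n-m$.

A linear relation among the generators of $\mathcal P_L$ is a symmetric matrix $F$, with $F_{ij}=0$ for $|i-j|\ge p$, whose bilinear form vanishes on $K\times K$ and on $K'\times K'$. There are $p$ new generators at level $L$. Hence $p-\Delta_L$ is the dimension of the space of last rows of such matrices.

For $w\in K\cap K'$, the vector $Fw$ is orthogonal to $K+K'$, so $Fw=0$. The last row of $F$ therefore annihilates $K\cap K'$, and it is supported on the last $p$ coordinates. Since $A$ is invertible, an element of $K$ is determined by its last $n$ coordinates. The projection of $K\cap K'$ to the last $p$ coordinates thus has dimension at least $(n-m)-r=p-m$. The last rows span at most $m$ dimensions, which proves (6).

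The values $w_0,\dots,w_{n-1}$ are free coordinates on $\mathcal V$, so $\dim\mathcal P_{n-1}=np-\binom p2$. Summing the increments gives
$$\dim\mathcal P_{N+p-1}\ge np-\tbinom p2+(N+p-n)+\sum_{m=1}^{n-g}\max\{p-1-m,0\}.$$
Taken over all $m\ge1$, the last sum would equal $\binom{p-1}2$. The omitted nonzero terms are distinct positive integers smaller than $g$, so they total at most $\binom{g+1}2$. Therefore
$$\dim\mathcal P_{N+p-1}\ge N+n(p-1)+1-\tbinom{g+1}2=n(n+1)+1-\tbinom{g+1}2,$$
which contradicts (5). ∎

### B. Arbitrary Systems

In general, $h'_k=\pm h_k$ means that the joint state of the two systems lies in one of two subspaces. We bound the time that an orbit can spend in such a union before leaving it.

**Lemma 2.** *Let $T\in\mathbb R^{D\times D}$ be invertible. Let $E_+,E_-$ be subspaces with $\dim(E_+\cap E_-)\le2r$, where $r\ge0$ is an integer. If $z_k=T^kz_0$ lies in $E_+\cup E_-$ for $0\le k<(5r+3)D$, then it does so for all $k\ge0$.*

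*Proof.* Put $s=2r$ and $\theta=5r+1$. Then
$$\tbinom\theta2-\theta s-\tbinom{s+1}2=\tbinom r2\ge0. \tag{7}$$
For a word $w=w_0\cdots w_{j-1}$ in the letters $+,-$, let $E_w=\bigcap_{i<j}T^{-i}E_{w_i}$. The empty word gives $\mathbb R^D$. Call $w$ *large* if $\dim E_w>s$.

*Step 1: the large subspaces stabilize.* Let $\psi(w)=2(\dim E_w-s)-1$ if $w$ is large, and $\psi(w)=0$ otherwise. The subspaces $E_{w+}$ and $E_{w-}$ lie in $E_w$ and meet in dimension at most $s$. Hence
$$\psi(w+)+\psi(w-)\le\psi(w),$$
with strict inequality if both extensions are large. For large $w$, equality forces $E_{w\sigma}=E_w$ for some letter $\sigma$.

The sum of $\psi$ over words of length $j$ is thus nonincreasing in $j$, and it is an integer between $0$ and $2D-1$. Fix $j$ with $1\le j\le2D$ for which the sums at lengths $j$ and $j+1$ coincide. Every large $w$ of length $j$ then has $E_w=E_{w\sigma}$ for some $\sigma$, so
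$$TE_w\subseteq E_{w_1\cdots w_{j-1}\sigma}.$$
The word on the right is large because $T$ is injective. Summing over words of length $j$, define
$$\mathcal Q=\sum_w\mathrm{Sym}(E_w),\qquad\mathcal B=\sum_{w\text{ large}}\mathrm{Sym}(E_w).$$
We have shown that $\mathcal B$ is invariant under $Y\mapsto TYT^T$.

*Step 2: $\dim(\mathcal Q/\mathcal B)\le\theta D$.* For a subspace $E$, let $\mathcal Q(E)=\mathcal Q\cap\mathrm{Sym}(E)$, and let $f(E)$ be the dimension of its image in $\mathcal Q/\mathcal B$. We prove by induction on $d=\dim E$ that
$$f(E)\le\varphi(d):=\sum_{l=1}^d\min\{l,\theta\}.$$
For $d\le\theta$ this is immediate, because $\varphi(d)=\dim\mathrm{Sym}(E)$. Let $d>\theta$, so that $\varphi(d)=\theta d-\binom\theta2$.

If $E\subseteq E_w$ for a word $w$ of length $j$, then $w$ is large and $f(E)=0$. Otherwise there is $i<j$ such that neither of the subspaces $H_\pm=T^{-i}E_\pm$ contains $E$. Put $G_\pm=E\cap H_\pm$. Each $E_w$ lies in $H_+$ or $H_-$, so
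$$\mathcal Q=\mathcal Q(H_+)+\mathcal Q(H_-). \tag{8}$$
Thus every $Y\in\mathcal Q$ maps $H_\pm^\perp$ into $H_\mp$. Since $G_\pm^\perp=E^\perp+H_\pm^\perp$, it follows that
$$Y(G_\pm^\perp)\subseteq G_\mp\qquad\text{for all }Y\in\mathcal Q(E). \tag{9}$$

Suppose first that one of $G_\pm$ has dimension at most $\theta$, or that $G_++G_-\ne E$. If $\dim G_\mp\le\theta$, choose a nonzero $\xi\in E$ orthogonal to $G_\pm$. If $G_++G_-\ne E$, choose it orthogonal to both. By (9), the map $Y\mapsto Y\xi$ on $\mathcal Q(E)$ takes values in $G_\mp$ or in $G_+\cap G_-$, respectively, so its rank is at most $\theta$. Its kernel is $\mathcal Q(E\cap\xi^\perp)$. Hence
$$f(E)\le\varphi(d-1)+\theta=\varphi(d).$$

In the remaining case, $E=G_++G_-$ and $\theta<d_\pm<d$, where $d_\pm=\dim G_\pm$. Extend a basis of $G_+\cap G_-$ by vectors $\alpha_k$ to a basis of $G_+$, and by vectors $\beta_l$ to a basis of $G_-$. Together these vectors form a basis of $E$. The dual vector of $\beta_l$ is orthogonal to $G_+$, and that of $\alpha_k$ is orthogonal to $G_-$. By (9), no $Y\in\mathcal Q(E)$ has a term $\alpha_k\beta_l^T$ in this basis. Together with (8), this gives two decompositions
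$$Y=Z_++Z_-=Y_++Y_-,\qquad Z_\pm\in\mathrm{Sym}(G_\pm),\quad Y_\pm\in\mathcal Q(H_\pm).$$
Choosing both on a basis of $\mathcal Q(E)$, we may take them to depend linearly on $Y$.

The difference $Y_+-Z_+=Z_--Y_-$ lies in $\mathrm{Sym}(H_+\cap H_-)$, whose dimension is at most $\binom{s+1}2$. When this difference vanishes, $Y\in\mathcal Q(G_+)+\mathcal Q(G_-)$. Using $d_++d_-\le d+s$ and (7), we obtain
$$f(E)\le\varphi(d_+)+\varphi(d_-)+\tbinom{s+1}2\le\theta(d+s)-2\tbinom\theta2+\tbinom{s+1}2\le\varphi(d).$$
This completes the induction. Taking $E=\mathbb R^D$ finishes Step 2.

*Step 3: the orbit stays in the union.* Let $M=\dim(\mathcal Q/\mathcal B)$. Since $M+j\le(5r+3)D$, each of $z_0,\dots,z_M$ lies in some $E_w$ with $w$ of length $j$. The $M+1$ matrices $z_kz_k^T$, $k\le M$, therefore lie in $\mathcal Q$ and are dependent modulo $\mathcal B$. For some $l\le M$,
$$z_lz_l^T\in\mathcal Z:=\mathcal B+\mathrm{span}\{z_kz_k^T:k<l\}.$$
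By Step 1, $\mathcal Z$ is invariant under $Y\mapsto TYT^T$. Consequently, for every $k\ge0$,
$$z_kz_k^T\in\mathcal Z\subseteq\mathcal Q\subseteq\mathrm{Sym}(E_+)+\mathrm{Sym}(E_-).$$
Thus $(\xi^Tz_k)(\eta^Tz_k)=0$ for all $\xi\perp E_+$ and $\eta\perp E_-$, which forces $z_k\in E_+\cup E_-$. ∎

**Theorem 6.** *For $1\le p\le n$, we have $N(n,p)\le\min\{n(n+1),\,n(10r+7)\}$.*

*Proof.* Put $x_k=A^kb$ and $x'_k=A'^kb'$. The pair $(x_kx_k^T,x'_kx_k'^T)$ evolves linearly in a space of dimension $n(n+1)$, and $h_kh_k^T-h'_kh_k'^T$ is a linear function of it. By the Cayley–Hamilton theorem, if this difference vanishes for $k<n(n+1)$, it vanishes for all $k$. Lemma 1 gives the first bound.

For the second, let $T=\mathrm{diag}(A,A')$ and $V=\mathrm{im}\,T^n$. Then $T$ is invertible on $V$, $\dim V\le2n$, and $(x_k,x'_k)\in V$ for $k\ge n$. The case $V=\{0\}$ is trivial. The subspaces
$$E_\pm=\{(x,x')\in V:Cx=\pm C'x'\}$$
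meet inside $\ker C\times\ker C'$, which has dimension $2r$. Apply Lemma 2 to the orbit starting at $(x_n,x'_n)$. It shows that agreement up to sign for $k<n+2n(5r+3)$ implies agreement up to sign for all $k$. ∎

## VI. Numerical Examples

### A. A Third-Order Pair

For $n=3$, the first state coordinates of the two impulse responses in Theorem 4 are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $e_1^TA^kb$ | 1 | −1 | 1 | 0 | 0 | 1 | 0 | 1 | 1 | 1 | 2 | 2 |
| $e_1^TA'^kb$ | 1 | −1 | 1 | 0 | 0 | −1 | 0 | 1 | 1 | −1 | −2 | 0 |

With three outputs, the first mismatch is $h_5=(1,0,1)^T$ against $h'_5=(-1,0,1)^T$. With two, it is $h_8=(1,1)^T$ against $h'_8=(1,-1)^T$. With one, it is $h_{11}=2$ against $h'_{11}=0$. The sets first differ at times $6$, $9$ and $12$, respectively.

### B. A Pair with Two Inputs

Theorem 6 does not extend to two inputs confined to a box. Let $\mathcal U=[-1,1]^2$, let $\eta=2^{-M}$ for a positive integer $M$, and take
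$$A=A'=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad C=C'=\begin{bmatrix}1&1\end{bmatrix},\quad B=I,\quad B'=\begin{bmatrix}1&0\\-\eta&1+\eta\end{bmatrix}.$$
From time $k$ to time $k+1$, the half-widths of the two output intervals grow by
$$1+2^k\qquad\text{and}\qquad|1-\eta2^k|+(1+\eta)2^k.$$
These agree exactly when $k\le M$, so the sets first differ at time $M+2$. No bound depending only on the dimensions exists in this setting.

## VII. Conclusion

For single-input systems with a symmetric input interval, the worst-case number of output reachable sets needed to determine all the others has order $n(n-p+1)$. It equals $n(n+1)$ for a scalar output, and $n(n-p+2)$ for invertible systems in companion form. The same number of sets identifies a nondegenerate system within the corresponding class, up to signs and similarity, and a nondegenerate system attains the lower bound. With full state observation, the weaker assumptions conjectured in [1] guarantee uniqueness exactly when $n$ is a power of two.

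For unrestricted systems with several outputs, our bounds differ by a factor below ten, and we have not closed this gap. We conjecture that $N(n,p)=n(n-p+2)$ also for $1<p<n$.
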